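\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal A}
\newcommand{\Cone}{\mathcal C}
\newcommand{\Load}{\mathcal L}
\newcommand{\succeqB}{\succeq_{\!B}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bt}{\langle t\rangle}

\title{\vspace{-1.5em}\textbf{Blackwell Overheads}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}

\begin{abstract}
We estimate the least number $N(n)$ of observations from one finite experiment
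that Blackwell dominate $n$ observations from another. With many states it was
known that $N(n)=Rn+o(n)$, where $R$ is a supremum of ratios of R\'enyi
divergences. For experiments with full support we prove $N(n)=Rn+O(\log n)$,
and we show that the logarithm can be necessary. It is a price for dimension.
When finitely many R\'enyi parameters attain $R$ and they are regular,
$N(n)=Rn+c_*\log n+O(1)$, with $c_*$ given explicitly by the dimensions of two
exponential families. The overhead $N(n)-Rn$ is bounded when both experiments
are full-dimensional, and also when no parameter attains $R$. It follows that
the many-state conjecture of Mu, Pomatto, Strack, and Tamuz, which Liu showed
can fail at every sample size, is true up to a bounded number of observations:
its hypotheses imply that, for some fixed $k$, $n+k$ source observations
dominate $n$ target observations for every $n$.
\end{abstract}

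\section{Introduction}

A source experiment $P$ Blackwell dominates a target experiment $Q$, written
$P\succeqB Q$, if one stochastic kernel $K$ satisfies $P_iK=Q_i$ in all states
$i$. Write $P^n$ for $n$ conditionally independent observations. Liu (2026)
found a three-state pair that meets the strict moment-generating-function (MGF)
conditions of Mu, Pomatto, Strack, and Tamuz (2021), although
$P^n\not\succeqB Q^n$ for all $n\ge1$.

A decision maker who holds the source would respond by sampling more. We ask
how much more. Does the shortfall accumulate with $n$, or does one fixed
supplement cover all sample sizes? The quantity at stake is
\[
N(n)=\min\{m:\ P^m\succeqB Q^n\}.
\]

A fixed supplement suffices, for Liu's pair and for every finite pair that
meets the strict MGF conditions (Theorem~\ref{thm:repair}). We deduce this from
a second-order theorem for $N(n)$ (Theorem~\ref{thm:main}). Arithmetic
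obstructions such as Liu's cost a bounded number of observations. There is
also a second obstruction, a mismatch in the dimensions of the log-likelihood
ratios, whose cost is of order $\log n$. No pair has an overhead of larger
order.

Appendix~\ref{app:local} proves the lower bound. The garbling is built in three
steps. We couple the typical words (Appendix~\ref{app:typical}). We show that
a bounded number of observations can correct a bounded multiplicative error of
small total mass (Appendix~\ref{app:rebalance}). We then need to place the rare
words only up to constant factors (Appendices~\ref{app:rare}
and~\ref{app:sum}). Appendix~\ref{app:examples} contains the examples.

\subsection*{Relation to the large-sample literature}

Mu et al.\ identified $\lim N(n)/n$ for two states; Jensen (2018) found the
analogous rate for majorization. For many states, Farooq, Fritz, Haapasalo, and
Tomamichel (2024) proved eventual dominance when all multivariate R\'enyi
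divergences are strictly ordered, together with their Kullback--Leibler and
tropical limits. The MGF conditions order the tropical limits only weakly
(Balsubramani, 2026, Appendix~D), and Liu's pair has a tropical tie. Haapasalo
(2026) gives the many-state rate formula $N(n)=Rn+o(n)$. These many-state
sufficiency results use the Vergleichsstellensatz of Fritz (2021), which under
weak inequalities yields an unspecified sublinear overhead; see Vrana (2026,
Section~5.5). We know of no sharper published bound. Our proof is direct and
allows both kinds of ties.

The second-order expansions of Kumagai and Hayashi (2013) and Lipka-Bartosik et
al.\ (2023) concern approximate conversion of distributions or of pairs. Ours
concerns exact conversion with any finite number of states. Counting additional
observations follows Hodges and Lehmann (1970). The polynomial factors below
are multivariate forms of the prefactor of Bahadur and Rao (1960).

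\section{Experiments and the exchange rate}

The states are $I=\{0,\ldots,d\}$, with $d\ge1$. Each experiment has finitely
many signals, all of positive probability in every state. We assume that the
laws $P_i$ are pairwise distinct and that the laws $Q_i$ are not all equal. Then
$N(n)$ is finite (Farooq et al., Lemma~12). We write $\mu[f]$ for an expectation
under $\mu$. The positive constants $C,c$ may change from line to line. Unless
stated otherwise, they depend only on $P$ and $Q$, and $n$ is large.

For $\alpha\in\R^I$ with $\sum_j\alpha_j=1$, define the log-MGF and the tilted
law of an experiment $E$ by
\[
\Lambda_E(\alpha)=\log\sum_s\prod_jE_j(s)^{\alpha_j},\qquad
E_\alpha(s)=e^{-\Lambda_E(\alpha)}\prod_jE_j(s)^{\alpha_j}.
\]
Let $\Delta$ be the probability simplex, with vertices $e_i$, and let $\A_i$ be
the cone of parameters with $\alpha_j\le0$ for all $j\ne i$. Let $\A$ be the
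union of $\Delta$ and the cones, with the vertices removed. The monomial
$\prod_jp_j^{\alpha_j}$ is concave for $\alpha\in\Delta$ and convex for
$\alpha\in\A_i$. Hence $\Lambda_E\le0$ on the simplex, $\Lambda_E\ge0$ on the
cones, and garbling cannot increase $|\Lambda_E|$. Put
\[
R=\sup_{\alpha\in\A}\frac{\Lambda_Q(\alpha)}{\Lambda_P(\alpha)},\qquad
\Gamma=R|\Lambda_P|-|\Lambda_Q|\ge0 .
\]
Since $\Lambda_E$ is additive over products, $N(n)\ge Rn$. A parameter
$\alpha\in\A$ \emph{binds} if $\Gamma(\alpha)=0$. The supremum may instead be
approached only at a vertex or at infinity, and then nothing binds.

In this notation the strict MGF conditions of Mu et al.\ read
\begin{equation}\label{eq:mgf}
|\Lambda_P(\alpha)|>|\Lambda_Q(\alpha)|\qquad\text{for every }\alpha\in\A .
\end{equation}

\section{The penalized MGF comparison}

We divide the parameters into \emph{charts} $(i,\sigma)$, with $\sigma=\pm1$.
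The chart $(i,+)$ is $\A_i$. The chart $(i,-)$ consists of the $\alpha\in\Delta$
whose first largest coordinate is $\alpha_i$. In either chart we use the
coordinates $t_j=|\alpha_j|$, $j\ne i$, and write $|t|=\sum_jt_j$ and
$\bt=1+|t|$.

Call $S\subseteq I\setminus\{i\}$ \emph{free for $E$} if the functions
$L^E_j=\log(E_i/E_j)$, $j\in S$, are linearly independent modulo constants.
Define
\[
w_E(\alpha)=\max_{S\text{ free}}\ \prod_{j\in S}\bigl(\sqrt n\,t_j\bigr),\qquad
r_E(\alpha)=\max\{|S|:\ S\text{ free},\ t_j>0\text{ for all }j\in S\}.
\]
The empty set is free, so $1\le w_E\le n^{d/2}\bt^d$. For fixed $\alpha$ we have
$w_E\asymp n^{r_E/2}$. The integer $r_E(\alpha)$ is the dimension of the
exponential family generated by the laws $E_j$ with $\alpha_j\ne0$. Our
benchmark is
\begin{equation}\label{eq:M}
M(n)=\max\left\{Rn,\ \sup_{\alpha\in\A}
\frac{n\Lambda_Q(\alpha)+\log w_P(\alpha)-\log w_Q(\alpha)}{\Lambda_P(\alpha)}\right\}.
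\end{equation}
It compares the two log-MGFs after charging each about $\frac12\log n$ per
dimension, as in the model-selection criterion of Schwarz (1978).

\begin{proposition}[Behavior at the vertices]\label{prop:vertex}
Fix $i$ and let $J=\{j\ne i:\ R\KL(P_i\|P_j)=\KL(Q_i\|Q_j)\}$.
\begin{enumerate}[label=(\alph*)]
\item There is $\kappa>0$ with $|\Lambda_P|\ge\kappa|t|$ in every chart, and
$0<R<\infty$.
\item $R\KL(P_i\|P_j)>\KL(Q_i\|Q_j)$ for $j\notin J\cup\{i\}$, and
$R\Cov_{P_i}(L^P_J)=\Cov_{Q_i}(L^Q_J)$.
\item There is $\delta_0>0$ such that the quotient in \eqref{eq:M} is at most
$Rn$ whenever $|t|\le\delta_0$. Consequently $M(n)=Rn+O(\log n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) On $\A_i$, Jensen's inequality gives
$\Lambda_P\ge\sum_jt_j\KL(P_i\|P_j)$. On $\Delta$, convexity makes
$|\Lambda_P|/|t|$ nonincreasing along rays from $e_i$. The chart $(i,-)$ has
$|t|\le d/(d+1)$, and $\Lambda_P<0$ on the compact set $|t|=d/(d+1)$ by
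H\"older's inequality. Finally, $|\Lambda_Q|\le C|t|$ and $\Lambda_Q\not\equiv0$.

(b) The function
\begin{equation}\label{eq:h}
h(t)=R\log P_i\bigl[e^{t\cdot L^P}\bigr]-\log Q_i\bigl[e^{t\cdot L^Q}\bigr]
\end{equation}
is nonnegative for $t\ge0$ and nonpositive for small $t\le0$. So
$\partial_jh(0)\ge0$, with equality exactly on $J$. On $\R^J$ the quadratic
Taylor term of $h$ is both nonnegative and nonpositive on the positive orthant,
so it vanishes.

(c) By (b), a subset of $J$ is free for $P$ exactly when it is free for $Q$. If
$t_j\le n^{-1/2}$ for all $j\notin J$, then $w_P=w_Q$ and the claim follows.
Otherwise, use $\partial\Gamma/\partial t_j\ge c$ for $j\notin J$ near the
vertex. Since $\Gamma\ge0$ when these coordinates vanish, we get
$n\Gamma\ge c\sqrt n\ge|\log(w_P/w_Q)|$, and the claim follows again. For
$|t|\ge\delta_0$, part (a) gives $|\log(w_P/w_Q)|/|\Lambda_P|\le C\log n$.
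\end{proof}

\section{Main theorem and the bounded repair}

An experiment is \emph{full-dimensional} if $I\setminus\{i\}$ is free for one,
and hence every, $i$. Almost every experiment with at least as many signals as
states is full-dimensional. A binding parameter $\beta$ is \emph{regular} if
$\partial\Gamma/\partial t_j>0$ at $\beta$ for every $j$ with $\beta_j=0$. This
is automatic when no coordinate of $\beta$ vanishes. The pair $(P,Q)$ is
\emph{exceptional} if, for some $i\ne j$, a binding $\alpha\in\A_i$ has both
$P_\alpha=P_j$ and $Q_\alpha=Q_j$.

\begin{theorem}[The overhead of exact simulation]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every pair, $M(n)-O(1)\le N(n)\le Rn+O(\log n)$.
\item If $P$ and $Q$ are full-dimensional, then $N(n)=Rn+O(1)$.
\item If finitely many parameters bind, possibly none, and each is regular, then
\[
N(n)=Rn+c_*\log n+O(1),\qquad
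c_*=\max\left(\{0\}\cup\left\{\frac{r_P(\beta)-r_Q(\beta)}{2\Lambda_P(\beta)}:
\beta\text{ binds}\right\}\right).
\]
\item If the pair is not exceptional, then $N(n)=M(n)+O(\log\log n)$, and
$(N(n)-Rn)/\log n$ converges.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds come from Proposition~\ref{prop:lower}; for (iii), evaluate
\eqref{eq:M} at the binding parameters. The upper bounds and the convergence
are proved in Appendix~\ref{app:sum}.
\end{proof}

\begin{remark}[Exceptional pairs]\label{rem:exceptional}
\normalfont
Let $\alpha$ witness that the pair is exceptional, and put
$f=R\Lambda_P-\Lambda_Q$. The points $\alpha^s=e_j+s(\alpha-e_j)$, $s\ge1$, lie
in $\A_i$, have the same tilted laws, and all bind. So the pairs in (iii) are
not exceptional. Neither are those in (ii), where $\alpha\mapsto P_\alpha$ is
injective. Moreover, for $s=2$ and small $v$ supported on the support of
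$\alpha^s$, we have $f(e_j+v)=f(\alpha^s+v)\ge0$. Since $f\le0$ on $\Delta$,
analyticity gives $f=0$ at all parameters supported there. Thus (iv) applies
unless, for some two states, every R\'enyi divergence of $Q$ is exactly $R$
times that of $P$.
\end{remark}

\begin{theorem}[Bounded repair of the many-state conjecture]\label{thm:repair}
If the strict MGF conditions \eqref{eq:mgf} hold, there is an integer $k$ such
that
\begin{equation}\label{eq:repair}
P^{n+k}\succeqB Q^n\qquad\text{for every }n\ge1 .
\end{equation}
For full-dimensional $P$ and $Q$, such a $k$ exists if and only if
\eqref{eq:mgf} holds with weak inequalities.
\end{theorem}

\begin{proof}
Under \eqref{eq:mgf}, either $R<1$, or $R=1$ and nothing binds. Part (i) of
Theorem~\ref{thm:main} bounds $N(n)-n$ from above in the first case, and part
(iii) does so in the second. The last assertion follows from part (ii).
\end{proof}

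The Kullback--Leibler and genericity hypotheses of the conjecture are not
needed here. For Liu's pair we obtain $1\le N(n)-n\le k$ at all sample sizes.
Both theorems are sharp in the following sense. The coefficient $c_*$ is
positive for a three-state diagnostic monitor (Proposition~\ref{prop:log}).
No single $k$ serves all three-state pairs that meet the hypotheses of the
conjecture (Proposition~\ref{prop:k}).

\appendix

\section{Local estimates and the lower bound}\label{app:local}

In Appendices \ref{app:local}--\ref{app:sum}, $m$ is an integer in $[Rn,2Rn]$,
and the constants do not depend on it.

Fix a chart and let $(E,\ell)$ be $(P,m)$ or $(Q,n)$. On words of length $\ell$
put $Z_j=\sigma\log(E_i^\ell/E_j^\ell)$ for $j\ne i$. Then
\begin{equation}\label{eq:tilt}
E_\alpha^\ell=E_i^\ell\exp\bigl(t\cdot Z-\ell\Lambda_E(\alpha)\bigr).
\end{equation}
The mean $\bar z(\alpha)=E^\ell_\alpha[Z]$ is the gradient of $\ell\Lambda_E$ in
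$t$. Put $b_j=1/(t_j+n^{-1/2})$. The \emph{box} $B_E(\alpha)$ consists of the
words whose vector of signal counts is within $C_0\sqrt n$ of $\ell E_\alpha$
and which satisfy $|Z_j-\bar z_j(\alpha)|\le b_j+C_0$ for all $j$.

\begin{lemma}[Uniform local estimates]\label{lem:local}
For a suitable $C_0$, all $\alpha$ in the chart, and all $a\in\R^d$,
\begin{align}
E^\ell_\alpha\Bigl[\exp\bigl(-\max_jt_j|Z_j-a_j|\bigr)\Bigr]&\le e^{C\bt}/w_E(\alpha),
\label{eq:upper}\\
E_i^\ell\bigl(B_E(\alpha)\bigr)&\ge
\exp\bigl(\ell\Lambda_E(\alpha)-t\cdot\bar z(\alpha)-C\bt\bigr)/w_E(\alpha).
\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Let $E$ have $r+1$ signals, and put $p=\min_sE_\alpha(s)\ge e^{-C\bt}$. On the
hyperplane $\sum_sv_s=0$ define $Av=\sum_sv_sZ(s)$, using the one-letter values
of $Z$. Let $\Sigma=AA^{\top}$ and $T=\operatorname{diag}(t)$. A principal minor
$\det\Sigma_S$ is positive exactly when $S$ is free, so
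\begin{equation}\label{eq:det}
\det(\Id+nT\Sigma T)=\sum_S\det\Sigma_S\prod_{j\in S}nt_j^2\asymp w_E^2 .
\end{equation}
Subsets of free sets are free, so the estimate remains valid with $1/b_j$ in
place of $t_j$.

The one-letter characteristic function $\phi$ of $Z$ under $E_\alpha$ satisfies,
for $|\zeta|_\infty\le c_1\le1$,
\[
|\phi(\zeta)|^2=\sum_{s,s'}E_\alpha(s)E_\alpha(s')\cos\bigl(\zeta\cdot(Z(s)-Z(s'))\bigr)
\le1-cp^2\,\zeta\cdot\Sigma\zeta .
\]
Esseen's inequality bounds the probability of any translate of $[-1,1]^d$ by
$C$ times the integral over $[-1,1]^d$ of the modulus of the characteristic
function. Apply it to $\lambda TZ$, with $\lambda=c_1/\bt$. This gives
\[
\sup_{y}E_\alpha^\ell\bigl(|TZ-y|_\infty\le1\bigr)
\le C\int_{\R^d}e^{-|\zeta|^2-cnp^2\lambda^2\,\zeta\cdot T\Sigma T\zeta}\,d\zeta
\le e^{C\bt}/w_E .
\]
Summing over a grid of cubes proves \eqref{eq:upper}.

By \eqref{eq:tilt} and $t_jb_j\le1$, \eqref{eq:lower} follows once
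$E^\ell_\alpha(B_E(\alpha))\ge e^{-C\bt}/w_E$. By Stirling's formula and the
bound $\KL\le\chi^2$, a count vector $\omega$ has probability at least
\begin{equation}\label{eq:stirling}
c\,\ell^{-r/2}\exp\bigl(-|\omega-\ell E_\alpha|^2/(\ell p)\bigr).
\end{equation}
Suppose that $\ell p$ exceeds a large constant. By \eqref{eq:det}, the ellipsoid
$|v|^2/(\ell p)+\sum_j(Av)_j^2/b_j^2\le1$ has volume at least
$c(\ell p)^{r/2}/w_E$. Round $\ell E_\alpha+v$, for $v$ in this ellipsoid, to a
nearest count vector. We obtain at least $c(\ell p)^{r/2}/w_E$ count vectors.
They lie in the box and each has probability at least $c\ell^{-r/2}$, which is
enough.

Otherwise $\ell\le e^{C\bt}$. A most likely count vector satisfies
$\omega_s/E_\alpha(s)\le(\omega_{s'}+1)/E_\alpha(s')$ for all $s,s'$, so it is
within $C$ of the mean and lies in the box. Its probability is at least
$(\ell+1)^{-r}\ge e^{-C\bt}$.
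\end{proof}

To treat both signs together, define the \emph{guest} $G$ and the \emph{host}
$H$ by $(G,H)=(Q^n,P^m)$ if $\sigma=+$ and $(G,H)=(P^m,Q^n)$ if $\sigma=-$. Let
$w_G,w_H,B_G,B_H$ be the corresponding weights and boxes. In both cases
\begin{equation}\label{eq:gap}
\Lambda_H-\Lambda_G=n\Gamma+(m-Rn)|\Lambda_P|\ge0 .
\end{equation}
Define the \emph{load} at $\alpha$ by $\Load=e^{\Lambda_G-\Lambda_H}w_H/w_G$. If
$q(\alpha)$ denotes the quotient in \eqref{eq:M}, then
\begin{equation}\label{eq:load}
\Load(\alpha)=\exp\bigl(-(m-q(\alpha))\,|\Lambda_P(\alpha)|\bigr)
\qquad(\alpha\in\A).
\end{equation}

\begin{proposition}[Dimension obstruction]\label{prop:lower}
$N(n)\ge M(n)-O(1)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:vertex}(c) we may assume $m=N(n)\le2Rn$. Fix
$\alpha\in\A$ and put
\[
\chi(z)=\Bigl(1-\tfrac1{2d}\textstyle\sum_je^{-z_j}\Bigr)_+\quad(\sigma=+),\qquad
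\chi(z)=\min\bigl\{1,\min_je^{z_j}\bigr\}\quad(\sigma=-).
\]
As a function of the vector of likelihoods of a word, $E_i^\ell\,\chi(Z-a)$ is
homogeneous of degree one. It is convex if $\sigma=+$ and concave if $\sigma=-$.
Dominance therefore gives
\begin{equation}\label{eq:test}
G_i[\chi(Z-a)]\le H_i[\chi(Z-a)] .
\end{equation}
We have $\chi\ge\frac12$ on the positive orthant, and
\[
\chi(z)e^{-t\cdot z}\le e^{C\bt}\exp\bigl(-\max_jt_j|z_j|\bigr).
\]
For $\sigma=+$ this holds because $\chi>0$ forces $z_j\ge-\log(2d)$. For
$\sigma=-$, put $z_i=0$. The left side is then
$\exp(-\sum_{l\in I}\alpha_l(z_l-\min z))$, and $\alpha_j\le\alpha_i$ gives the
bound.

Take $a_j=\bar z_j-b_j-C_0$, where $\bar z$ is the guest's tilted mean. By
\eqref{eq:lower}, the left side of \eqref{eq:test} is at least
$e^{\Lambda_G-t\cdot a-C\bt}/w_G$. By \eqref{eq:tilt} and \eqref{eq:upper}, the
right side is at most $e^{\Lambda_H-t\cdot a+C\bt}/w_H$. Thus
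$\Load\le e^{C\bt}$. For $|t|\ge\delta_0$, \eqref{eq:load} now gives
$m\ge q(\alpha)-C$. For $|t|\le\delta_0$ we have $q(\alpha)\le Rn\le m$.
\end{proof}

\section{Coupling the typical words}\label{app:typical}

When a Kullback--Leibler comparison is tied, the source has no advantage in
drift. The next lemma shows that it nevertheless trails by at most a constant.

\begin{lemma}[Typical coupling]\label{lem:typical}
Fix $i$ and put $m_0=\lceil Rn\rceil$. There is a coupling of
$x\sim P_i^{m_0}$ and $y\sim Q_i^n$ such that, with probability at least
$1-Ce^{-cn}$,
\[
\frac{P_j^{m_0}(x)}{P_i^{m_0}(x)}\le C\,\frac{Q_j^n(y)}{Q_i^n(y)}
\qquad\text{for every }j .
\]
\end{lemma}

\begin{proof}
Let $J$ be as in Proposition~\ref{prop:vertex}. For $j\notin J$, Hoeffding's
inequality gives the claim under any coupling. We treat the coordinates in $J$.

\emph{Step 1: common coordinates.} Split signals into proportional copies until
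both experiments have $r+1$ signals. Choose $\R^r$-valued functions $\xi^1$ of
the source signal and $\xi^0$ of the target signal, with mean zero and
$R\Cov\xi^1=\Cov\xi^0=\Id$ in state $i$. The centered vectors $L_J^P$ and
$L_J^Q$ equal $A\xi^1$ and $A'\xi^0$ for some matrices, and
$AA^\top=A'A'^\top$ by Proposition~\ref{prop:vertex}(b). After an orthogonal
change of $\xi^0$ we may assume $A'=A$. Let $\Cone=\{u:Au\ge0\}$. Its dual cone
is $\Cone^*=A^\top\R^J_+$, and each $\theta\in\Cone^*$ is $A^\top t$ for some
$t\ge0$ with $|t|\le C|\theta|$.

Put $\psi_1(\theta)=R\log P_i[e^{\theta\cdot\xi^1}]$ and
$\psi_0(\theta)=\log Q_i[e^{\theta\cdot\xi^0}]$. Each is
$|\theta|^2/2+O(|\theta|^3)$, and their difference at $A^\top t$ is the function
$h(t)$ of \eqref{eq:h}. Multiply both cubic remainders by one smooth nonnegative
cutoff, equal to one near zero and scaled to a small ball, and keep the same
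names. The Hessians of $\psi_0,\psi_1$ now lie between $\frac12\Id$ and $2\Id$.
The difference $F=\psi_1-\psi_0$ satisfies
\[
F\ge0\text{ on }\Cone^*,\qquad F\le0\text{ on }-\Cone^*,\qquad
|\nabla^aF(\theta)|\le C|\theta|^{3-a}\quad(a=0,1,2).
\]

For $s\in[0,1]$, let $V_s$ be the Legendre transform of $\psi_0+sF$, and let
$\mu_s$ be the probability measure with density proportional to $e^{-nV_s}$.
Since $|u|^2/4\le V_s(u)\le|u|^2$, we have $\mu_s[e^{n|u|^2/8}]\le C$. Let
$\Phi$ be the standard normal distribution function. If $p=\mu_s(U)\le\frac12$,
Jensen's inequality gives
\begin{equation}\label{eq:profile}
\int_U\bigl(|u|+n^{-1/2}\bigr)\,d\mu_s\le Cn^{-1/2}p\sqrt{\log(e/p)}
\le Cn^{-1/2}\,\Phi'(\Phi^{-1}(p)).
\end{equation}

\emph{Step 2: comparing $\mu_0$ and $\mu_1$.} We use a projected gradient step.
Put $\lambda=C_1|\theta|$ with $C_1$ large, and let $W(\theta)$ be the Euclidean
projection of $\nabla F(\theta)-\lambda\theta$ onto $\Cone$. Then $W$ is locally
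Lipschitz, with $|\nabla W|\le C|\theta|$. For $\theta\ne0$, Moreau's
decomposition reads $\nabla F-\lambda\theta=W-\lambda\theta'$, where
$\theta'\in\Cone^*$, $W\cdot\theta'=0$, and $|\theta'|\le2|\theta|$. Hence
\begin{equation}\label{eq:W}
0\le F(\theta')\le F(\theta)+\nabla F(\theta)\cdot(\theta'-\theta)
+\lambda|\theta'-\theta|^2=F(\theta)-W(\theta)\cdot\theta .
\end{equation}

Call a Borel set $U$ \emph{increasing} if $U+\Cone\subseteq U$. Write
$\theta=\nabla V_s(u)$. The field $W(\theta)e^{-nV_s(u)}$ has values in $\Cone$
and Gaussian decay. Its divergence therefore has a nonpositive integral over an
increasing set, as one sees by mollifying $1_U$ and integrating by parts. With
\eqref{eq:W} this gives
\[
\int_UnF(\theta)\,d\mu_s\ge\int_UnW\cdot\theta\,d\mu_s
\ge\int_U\operatorname{div}_uW\,d\mu_s\ge-C\int_U|u|\,d\mu_s .
\]
Now $\partial_sV_s(u)=-F(\theta)$ and $\mu_s[n|F(\theta)|]\le Cn^{-1/2}$, so
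\[
\frac{d}{ds}\mu_s(U)\ge-C\int_U\bigl(|u|+n^{-1/2}\bigr)\,d\mu_s .
\]
The same argument with $-F$, $-\Cone$, and $U^c$ gives this bound with the
integral taken over $U^c$. Apply \eqref{eq:profile} to the less likely of the two
sets and integrate in $s$. For every increasing $U$,
\begin{equation}\label{eq:flow}
\Phi^{-1}(\mu_1(U))\ge\Phi^{-1}(\mu_0(U))-Cn^{-1/2}.
\end{equation}

\emph{Step 3: returning to the samples.} Let $u_1$ be $1/n$ times the sum of
$\xi^1$ over the $m_0$ source signals. It is an invertible affine function of
the counts, so it lies on a translated lattice of mesh $O(1/n)$. Smooth it by
adding a uniform point of a fundamental cell. Near zero, $m_0$ times the
relative entropy of the corresponding empirical law is $nV_1(u)+O(|u|^2)$,
because $m_0=Rn+O(1)$. Also $nV_1$ varies by $O(|u|+1/n)$ across a cell. By
Stirling's formula, the smoothed density on a small fixed ball is proportional
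to $\exp(-nV_1(u)+O(|u|+1/n))$.

Let $\nu_1$ be the probability measure that equals $\mu_1$ off the ball and is
proportional to this density on the ball. It is within $Ce^{-cn}$ of the
smoothed law in total variation. Since $\mu_1[|u|]\le Cn^{-1/2}$,
\[
|d\nu_1/d\mu_1-1|\le\min\bigl\{\tfrac12,\ C(|u|+n^{-1/2})\bigr\}.
\]
By \eqref{eq:profile} and the mean value theorem, applied to $U$ or its
complement, $\Phi^{-1}(\nu_1(U))$ and $\Phi^{-1}(\mu_1(U))$ differ by at most
$Cn^{-1/2}$ for every $U$. Define $u_0$ and $\nu_0$ from the target in the same
way.

\emph{Step 4: the coupling.} By the isoperimetric theorem of Bakry and Ledoux
(1996), a probability measure $\mu$ with density $e^{-V}$ and
$\nabla^2V\ge\rho\,\Id$ satisfies
$\Phi^{-1}(\mu(U^\varepsilon))\ge\Phi^{-1}(\mu(U))+\varepsilon\sqrt\rho$, where
$U^\varepsilon$ is the $\varepsilon$-neighborhood of $U$. For $\mu_1$ we may take
$\rho=n/2$. With \eqref{eq:flow} and Step~3 we obtain
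$\nu_0(U)\le\nu_1(U^{C/n})$ for all increasing $U$. This is Strassen's (1965)
condition for a coupling of $\nu_0$ and $\nu_1$ supported on the closed set
$\operatorname{dist}(u_1-u_0,\Cone)\le C/n$. Transfer it to the words, at a cost
of $Ce^{-cn}$ in probability. The difference between the sums of $L_J^P$ and of
$L_J^Q$ is $nA(u_1-u_0)+O(1)$, which is then at least $-C$ in each coordinate.
\end{proof}

\begin{corollary}\label{cor:central}
There are $c_0>0$ and a substochastic kernel $K^{\mathrm{typ}}$ from source
words of length $m$ to target words such that, for all $j$,
\[
P_j^mK^{\mathrm{typ}}\le CQ_j^n,\qquad
\|P_j^mK^{\mathrm{typ}}-Q_j^n\|_1\le Ce^{-c_0n}.
\]
\end{corollary}

\begin{proof}
Use only the first $m_0$ signals. The $P_i$ are distinct, so there are disjoint
sets $X_i$ with $P_i^{m_0}(X_i)\ge1-Ce^{-cn}$. Restrict the coupling for state
$i$ to its good event and to $x\in X_i$. Divide by $P_i^{m_0}(x)$ and sum over
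$i$. The lemma gives the first bound. In state $j$, the term $i=j$ is
exponentially close to $Q_j^n$, and each other term has mass at most
$P_j^{m_0}(X_i)\le Ce^{-cn}$.
\end{proof}

\section{Exact rebalancing with boundedly many observations}\label{app:rebalance}

\begin{lemma}[Rebalancing]\label{lem:rebalance}
Let $Q'$ be an experiment on the target words such that, for all states $i$ and
all sets $B$,
\begin{equation}\label{eq:near}
a^{-1}Q_i^n\le Q_i'\le aQ_i^n,\qquad
|Q_i'(B)-Q_i^n(B)|\le a\bigl(Q_i^n(B)/n+e^{-n/a}\bigr).
\end{equation}
Then $Q'\otimes P^k\succeqB Q^n$ for $n\ge n_0$, where $k$ and $n_0$ depend only
on $P$, $Q$, and $a$.
\end{lemma}

\begin{proof}
In this proof the constants may depend on $a$. The counts are sufficient for
$Q^n$, so it is enough to reproduce their law. Fix $i$, and let $\pi$ and $\pi'$
be the laws of the counts under $Q_i^n$ and $Q_i'$. Let $U_i$ be the chain on
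count vectors that resamples one uniformly chosen signal from $Q_i$. It is
reversible for $\pi$. Put
$\cut(B)=\sum_{\omega\in B,\,\omega'\notin B}\pi(\omega)U_i(\omega,\omega')$. We
claim that
\begin{equation}\label{eq:cut}
|\pi'(B)-\pi(B)|\le C_2\cut(B)\qquad\text{for every }B .
\end{equation}

We may assume $\pi(B)\le\frac12$. The Efron--Stein inequality gives
$\cut(B)\ge\pi(B)/(2n)$, which settles the case $\pi(B)\ge ne^{-n/a}$. In the
other case, \eqref{eq:stirling} shows that $\psi(\omega)=|\omega-nQ_i|$ is at
least $cn$ on $B$. The chain has steps of length at most $\sqrt2$ and mean step
$-(\omega-nQ_i)/n$. So $\psi-U_i\psi\ge\psi/n-1/\psi\ge c$ on $B$. Sum this
against $\pi$ over $B$. Transitions inside $B$ cancel by reversibility, leaving
$c\,\pi(B)\le\sqrt2\cut(B)$. Since $|\pi'(B)-\pi(B)|\le a\pi(B)$, this proves
\eqref{eq:cut}.

By the max-flow min-cut theorem there is a flow $\varphi$, with
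$0\le\varphi(\omega,\omega')\le C_2\pi(\omega)U_i(\omega,\omega')$, whose net
outflow is $\pi'-\pi$. Fix an integer $l\ge2a(1+C_2)$ and put
$\pi_s=\pi'+(s/l)(\pi-\pi')$. For $0\le s<l$, define a kernel with off-diagonal
entries
\[
\frac{\pi(\omega)U_i(\omega,\omega')+\varphi(\omega,\omega')}{l\,\pi_s(\omega)}
\in\Bigl[\frac{U_i(\omega,\omega')}{la},\ \frac{U_i(\omega,\omega')}2\Bigr],
\]
and with the remaining mass, at least $\frac12$, on the diagonal. By
reversibility it carries $\pi_s$ to $\pi_{s+1}$. The product $T^i$ of these $l$
kernels carries $\pi'$ to $\pi$. It depends on the state, but $U_i\le CU_j$
entrywise, so $T^i\le CT^j$ entrywise for all $i,j$.

We remove the dependence on the state by the matrix inversion of Farooq et al.\
(Lemma~12), which is also the mechanism of Liu's simplex theorem. Estimate the
state from $k$ fresh observations of $P$. Let $\Theta_{ij}$ be the probability
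of the estimate $j$ in state $i$. For a consistent estimator, $\Theta\to\Id$ as
$k\to\infty$. Hence, for a $k$ independent of $n$, the matrices
$\widetilde T^j=\sum_i(\Theta^{-1})_{ji}T^i$ are nonnegative, and their rows sum
to one. Apply $\widetilde T^j$ when the estimate is $j$. In state $i$ the
resulting kernel is $\sum_j\Theta_{ij}\widetilde T^j=T^i$.
\end{proof}

\section{Allocating the rare words}\label{app:rare}

The kernel $K^{\mathrm{typ}}$ leaves some target words undersupplied and some
source words unassigned. The cones govern the first problem and the simplex
governs the second. In both, we spread each guest word over a box of host words.

Partition $[0,\infty)$ into $\{0\}$, $(0,n^{-1/2}]$, and the sets
$(2^{l-1},2^l]\cap(n^{-1/2},\infty)$, $l\in\mathbb Z$. Products of these sets,
in the coordinates $t$, are \emph{cells}. A \emph{family} is a set $\mathcal S$
of parameters in one chart, at most one in each cell, whose host boxes have a
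word in common. Counting cells gives
\begin{equation}\label{eq:cells}
\sum_{\alpha\in\mathcal S}e^{-|t|/2}\le C(\log n)^d .
\end{equation}
From now on $\bar z$ is the host's tilted mean.

\begin{lemma}[Congestion bound]\label{lem:congestion}
Fix a chart and a margin $g\ge0$. Give each guest word $u$ a weight
$f(u)\in[0,1]$. Suppose each word of positive weight has a parameter
$\alpha(u)$ in the chart at which, for every $j\ne i$,
\begin{equation}\label{eq:kkt}
\bar z_j-b_j\ge Z_j(u)+g-(d+1),\qquad\text{and}\qquad
\bar z_j-b_j\le Z_j(u)+g\ \text{ if }t_j>0 .
\end{equation}
Put $\gamma(u,v)=f(u)\,G_i(u)\,H_i\bigl(v\mid B_H(\alpha(u))\bigr)$. Then
$\gamma(u,v)>0$ implies $Z_j(v)\ge Z_j(u)+g-C$ for all $j\ne i$. For every host
word $v$ there is a family $\mathcal S$, whose boxes contain $v$, such that
\begin{equation}\label{eq:congestion}
\frac{\sum_u\gamma(u,v)}{H_i(v)}\le\sum_{\alpha\in\mathcal S}
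e^{C_*\bt+g|t|}\,\Load(\alpha)\,\min\bigl\{1,\ w_G(\alpha)\,G_\alpha[f]\bigr\}.
\end{equation}
The constant $C_*$ depends only on $P$ and $Q$.
\end{lemma}

\begin{proof}
The first assertion follows from the definition of the box. Fix $v$ and a cell.
Consider the words $u$ with $\alpha(u)$ in that cell and $v\in B_H(\alpha(u))$.
Let $\alpha'$ be the parameter of one of them, and $\alpha=\alpha(u)$ that of any
other. Within a cell, $b_j$, $\bt$, and $w_H$ vary by bounded factors. Both boxes
contain $v$, so $|\bar z_j(\alpha)-\bar z_j(\alpha')|\le C(b_j'+1)$. Convexity of
$\Lambda_H$ gives
\[
t\cdot\bar z(\alpha)-\Lambda_H(\alpha)\le
t'\cdot\bar z(\alpha')-\Lambda_H(\alpha')+t\cdot\bigl(\bar z(\alpha)-\bar z(\alpha')\bigr),
\]
and the last term is at most $C\langle t'\rangle$. The vectors $t$ and $t'$ have
the same support, so \eqref{eq:kkt} gives
\begin{equation}\label{eq:close}
\sum_jt_j'\,|Z_j(u)+g-\bar z_j(\alpha')|\le C\langle t'\rangle .
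\end{equation}
Combining these bounds with \eqref{eq:lower} and \eqref{eq:tilt}, we find
\[
\frac{G_i(u)}{H_i(B_H(\alpha))}\le
e^{C\langle t'\rangle+g|t'|}\,\Load(\alpha')\,w_G(\alpha')\,G_{\alpha'}(u).
\]
The sum of $f(u)G_{\alpha'}(u)$ over these words is at most $G_{\alpha'}[f]$. By
\eqref{eq:close} and \eqref{eq:upper}, it is also at most
$e^{C\langle t'\rangle}/w_G(\alpha')$. Sum over the cells.
\end{proof}

\begin{proposition}[Load criterion]\label{prop:criterion}
There is $\delta>0$ with the following property. Let $g=\log n$, or let $g=0$
and suppose that the pair is not exceptional. Let $m=m(n)$ satisfy
$Rn+(C_*+g+1)/\kappa\le m\le2Rn$. If, uniformly over families,
\begin{equation}\label{eq:criterion}
\sum_{\alpha\in\mathcal S,\ |t|\ge\delta}e^{C_*\bt+g|t|}\,\Load(\alpha)=O(e^{-g}),
\end{equation}
then $N(n)\le m+O(1)$.
\end{proposition}

\begin{proof}
Let $f(x)=1-\sum_yK^{\mathrm{typ}}(x,y)$, and let $f_i$ be the indicator of the
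set where $P_i^mK^{\mathrm{typ}}<Q_i^n/2$. By Corollary~\ref{cor:central},
$P_i^m[f]$ and $Q_i^n[f_i]$ are at most $Ce^{-c_0n}$. We have
$G_\alpha\le e^{Cn|t|}G_i$, and $\Load w_G\le w_H$ by \eqref{eq:gap}. So we can
fix $\delta$, depending only on $P$ and $Q$, such that for these weights the
terms of \eqref{eq:congestion} with $|t|<\delta$ sum to at most $e^{-cn}$. Under
\eqref{eq:criterion}, the whole right side of \eqref{eq:congestion} is then
$O(e^{-g})$. The constants below may depend on this bound.

\emph{Step 1: unassigned source words.} For a source word $x$, let $\alpha(x)$
minimize the barrier function
\[
n\Lambda_Q(\alpha)-\sum_{j\in I}\alpha_j\log P_j^m(x)-\sum_{j\in I}\log(\alpha_j+n^{-1/2})
\]
over $\Delta$. Let $(i,-)$ be its chart. Since $\alpha_i\ge1/(d+1)$, the
first-order conditions in the directions $e_j-e_i$ give \eqref{eq:kkt} with
margin zero. Put $D(x,y)=f(x)\,Q_i^n(y\mid B_Q(\alpha(x)))$. By
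Lemma~\ref{lem:congestion}, the words in chart $(i,-)$ send state-$i$ mass at
most $CQ_i^n(y)$ to $y$. Those that reach $y$ satisfy
$P_j^m(x)/P_i^m(x)\le CQ_j^n(y)/Q_i^n(y)$. Summing over charts gives
$P_j^mD\le CQ_j^n$ for all $j$. Thus $K^0=K^{\mathrm{typ}}+D$ is stochastic and
still satisfies both bounds of Corollary~\ref{cor:central}.

\emph{Step 2: undersupplied target words.} In the chart $(i,+)$, let
$\alpha(y)$ minimize
\[
m\Lambda_P(\alpha)-t\cdot Z(y)-g|t|-\sum_{j\ne i}\log(t_j+n^{-1/2})
\]
over $t\ge0$. A minimizer exists, because \eqref{eq:gap} gives
$m\Lambda_P\ge\log Q_i^n(y)+t\cdot Z(y)+(g+1)|t|$. It satisfies \eqref{eq:kkt}.
Form $\gamma$ with the weight $f_i$, and put $S^i(x,y)=\gamma(y,x)/P_i^m(x)$.
Lemma~\ref{lem:congestion} gives
\begin{equation}\label{eq:supply}
\sum_yS^i(x,y)\le Ce^{-g},\qquad P_i^mS^i=f_iQ_i^n,\qquad
P_j^mS^i\le Ce^{-g}Q_j^n\quad(j\ne i).
\end{equation}

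\emph{Step 3: assembly.} Let $S=\varepsilon\sum_iS^i$, with a constant
$\varepsilon>0$ so small that the row sums $s(x)$ of $S$ are at most $\frac12$.
The kernel $K=(1-s)K^0+S$ is stochastic, and
\[
\min\{\tfrac14,\varepsilon\}\,Q_j^n\le P_j^mK\le CQ_j^n .
\]
By Lemma~\ref{lem:rebalance}, it remains to verify the second bound of
\eqref{eq:near} for $Q'=P^mK$. It holds for $P^mK^0$, and
\[
P_j^mK-P_j^mK^0=P_j^mS-(sP_j^m)K^0 .
\]
The measure $P_j^mS^j$ has exponentially small mass. If $g=\log n$, the other
terms are at most $CQ_j^n/n$ by \eqref{eq:supply}, and we are done.

\emph{Step 4: the case $g=0$.} The measures $P_j^mS$ and $(sP_j^m)K^0$ have equal
mass. So it suffices to show that $P_j^mS^i$ has exponentially small mass for
$i\ne j$.

Let $\Pi=\{\alpha\in\A_i:P_\alpha=P_j,\ Q_\alpha=Q_j\}$. Log-ratios of tilted
probabilities are linear in $\alpha$, so $\Pi$ is a polyhedron, and $\Gamma$ is
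affine on it. As the pair is not exceptional and $e_i\notin\Pi$, the function
$\Gamma$ is positive on $\Pi$, hence bounded away from zero there. Suppose that
$\alpha\in\A_i$ satisfies
\begin{equation}\label{eq:tiltclose}
|P_\alpha-P_j|\le2\eta,\qquad|Q_\alpha-Q_j|\le2\eta .
\end{equation}
Then it solves the linear equations of $\Pi$ up to $O(\eta)$. If $\Pi$ is empty,
this is impossible for small $\eta$, since linear images of polyhedra are
closed. Otherwise $\alpha$ is within $O(\eta)$ of $\Pi$, by Hoffman's (1952)
error bound for linear systems. Since $\Gamma$ is Lipschitz, we can fix $\eta>0$
so that \eqref{eq:tiltclose} implies $\Gamma(\alpha)\ge c$.

Let $X$ and $Y$ be the sets of source and target words whose empirical laws are
within $\eta$ of $P_j$ and $Q_j$. By \eqref{eq:supply} and Hoeffding's
inequality, the pairs with $x\notin X$ or $y\notin Y$ contribute at most
$Ce^{-cn}$ to $\sum_{x,y}P_j^m(x)S^i(x,y)$. For $x\in X$, apply
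\eqref{eq:congestion} with the weight $f_i1_Y$, and use \eqref{eq:gap}:
\[
\sum_{y\in Y}S^i(x,y)\le Cn^{d/2}\sum_{\alpha\in\mathcal S}
e^{-|t|/2}\,e^{-n\Gamma(\alpha)}\,Q_\alpha^n(Y).
\]
Each box here contains $x$, so $|P_\alpha-P_j|\le2\eta$. Either
\eqref{eq:tiltclose} holds and $\Gamma(\alpha)\ge c$, or
$Q_\alpha^n(Y)\le Ce^{-cn}$ by Hoeffding's inequality. By \eqref{eq:cells} the
sum is exponentially small, uniformly in $x\in X$.
\end{proof}

\section{Verification of the load criterion}\label{app:sum}

We prove the upper bounds of Theorem~\ref{thm:main} by checking
\eqref{eq:criterion}. In each case $k$ is a large constant. By
Remark~\ref{rem:exceptional}, we may take $g=0$ in parts (ii)--(iv).

\subsection*{Parts (i) and (iv)}

For $m\ge M(n)$, \eqref{eq:load} gives $\Load\le e^{-(m-M(n))\kappa|t|}$. For
(i), take $m=\lceil M(n)+k\log n\rceil$ and $g=\log n$. Each term of
\eqref{eq:criterion} is at most $Cn^{-2}e^{-|t|}$. For (iv), take
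$m=\lceil M(n)+k\log\log n\rceil$. Each term is at most
$C(\log n)^{-d}e^{-|t|}$. In both cases \eqref{eq:cells} gives
\eqref{eq:criterion}, and $M(n)=Rn+O(\log n)$ completes (i).

For real $n$, the bounded function $(M(n)-Rn)/\log n$ is definable in the real
field with exponentiation. That structure is o-minimal (Wilkie, 1996), so the
function is eventually monotone and converges. This completes (iv).

\subsection*{Part (ii)}

Take $m=\lceil Rn\rceil+k$. All sets are free, so $w_P=w_Q$ and
$\Load\le e^{-k\kappa|t|}$. On $|t|\le T$ the Hessian of $\Lambda_H$ is at least
$ne^{-C(1+T)}\Id$. The means $\bar z$ of two members of a family differ by at
most $C\sqrt n$. So the members with $|t|\le T$ lie within
$e^{C(1+T)}n^{-1/2}$ of each other, and occupy at most $C(1+T)^d$ cells. The sum
in \eqref{eq:criterion} is therefore bounded once $k\kappa\ge C_*+1$.

\subsection*{Part (iii)}

Take $m=\lceil Rn+c_*\log n\rceil+k$. By \eqref{eq:gap},
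\begin{equation}\label{eq:loadiii}
\Load\le\exp\bigl(-n\Gamma-(c_*\log n+k)|\Lambda_P|\bigr)\,(w_P/w_Q)^\sigma .
\end{equation}

First let $\alpha$ lie in a small neighborhood of a binding $\beta$. Let $\tau$
be the sum of the $t_j$ with $\beta_j=0$. On the face $\tau=0$, the analytic
function $\Gamma$ has an isolated zero at $\beta$. The \L ojasiewicz inequality
gives $\Gamma\ge c|\alpha-\beta|^p$ on that face, for some $p\ge2$. Regularity
extends this to $\Gamma\ge c(\tau+|\alpha-\beta|^p)$ on the neighborhood. There
we also have
\[
c\,n^{r_E(\beta)/2}\le w_E(\alpha)\le Cn^{r_E(\beta)/2}(1+\sqrt n\,\tau)^d .
\]
By definition, $\sigma(r_P(\beta)-r_Q(\beta))/2\le c_*|\Lambda_P(\beta)|$. Hence
\[
\Load\le C(1+\sqrt n\,\tau)^d
\exp\bigl(-cn\tau-cn|\alpha-\beta|^p+C|\alpha-\beta|\log n\bigr)\le Ce^{-cn\tau}.
\]
Boundedly many cells near $\beta$ contain a point with $\tau\le n^{-1/2}$. The
others contribute at most $C(\log n)^de^{-c\sqrt n}$.

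Now let $|t|\ge\delta$, with $\alpha$ outside these neighborhoods. We claim that
$\Gamma\ge e^{-C_3\bt}$. On bounded sets this follows from compactness. On a
cone $\A_i$, the function $e^{\Gamma}$ of the variables $e^{t_j}$ is definable in
the real field with all real power functions. That structure is o-minimal and
polynomially bounded (Miller, 1994), so a definable function of $\rho$ that is
eventually positive is eventually at least $\rho^{-C}$. Apply this to
$\min\{e^\Gamma-1:\max_je^{t_j}=\rho\}$ to obtain the claim.

If $|t|\le(\log n)/(2C_3)$, the claim gives $n\Gamma\ge c\sqrt n$. Otherwise
$k\kappa|t|/2\ge(d+1)\log n$, provided $k$ is large. In both cases
\eqref{eq:loadiii} gives $\Load\le n^{-1}\bt^de^{-k\kappa|t|/2}$. By
\eqref{eq:cells}, these terms have a bounded sum. This completes the proof of
Theorem~\ref{thm:main}. \qed

The last paragraph explains why tropical ties are cheap. The MGF gap can become
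negligible only at parameters of size $\log n$ or more. At such parameters,
each additional observation is worth a power of $n$.

\section{Two explicit obstructions}\label{app:examples}

The first source is one of Liu's diagnostic monitors, with uniform noise and two
failure modes of strength $1/4$. The target is an alarm that responds equally to
either failure:
\begin{equation}\label{eq:monitor}
\begin{aligned}
P_0&=(\tfrac13,\tfrac13,\tfrac13), & P_1&=(\tfrac14,\tfrac12,\tfrac14), &
P_2&=(\tfrac14,\tfrac14,\tfrac12),\\
Q_0&=(\tfrac23,\tfrac13), & Q_1&=(\tfrac12,\tfrac12), & Q_2&=(\tfrac12,\tfrac12).
\end{aligned}
\end{equation}

\begin{proposition}[A logarithmic overhead]\label{prop:log}
The pair \eqref{eq:monitor} has $N(n)=Rn+c_*\log n+O(1)$ with $c_*>0$.
\end{proposition}

\begin{proof}
The pairs $(P_0,P_1)$ and $(Q_0,Q_1)$ have the same likelihood-ratio law, so
$\Lambda_Q(\alpha)=\Lambda_P(\alpha_0,\alpha_1+\alpha_2,0)$. For fixed
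$\alpha_0$, the function $\Lambda_P$ is even and strictly convex in
$\alpha_1-\alpha_2$. Hence $\Lambda_Q/\Lambda_P\le1$ on $\Delta$, $\A_1$, and
$\A_2$. On the slice $\alpha_0=1+s$ of $\A_0$, with $s>0$, the ratio has its
unique maximum at $(1+s,-s/2,-s/2)$. Its value there is
\[
\frac{\log\bigl(\frac23(4/3)^s+\frac13(2/3)^s\bigr)}
{\log\bigl(\frac13(4/3)^s+\frac23(8/9)^{s/2}\bigr)}>1 .
\]
This analytic function tends to $1$ as $s\to0$ and as $s\to\infty$. So the
binding set is finite and nonempty. Its points have no zero coordinate, and
they have $r_P=2$, $r_Q=1$, and $\Lambda_P>0$. Apply
Theorem~\ref{thm:main}(iii).
\end{proof}

In monitoring terms, an unusually quiet alarm record is evidence against both
failures at once. The cheapest way for the monitor to match it is a record in
which the two diagnoses are about equally rare. That coincidence costs a factor
of order $\sqrt n$ in probability, which the MGFs do not register.

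\begin{proposition}[No universal supplement]\label{prop:k}
For every $k$ there is a three-state pair that satisfies \eqref{eq:mgf}, the
strict Kullback--Leibler inequalities, and pairwise genericity, and has
$N(n)>n+k$ for all odd $n$.
\end{proposition}

\begin{proof}
Let $0<\varepsilon\le\frac13$ and $\lambda=1/(1+9\varepsilon/4)$. On the signals
$s=-1,0,1$ put
\[
P_0=(\varepsilon,1-2\varepsilon,\varepsilon),\qquad
P_1(s)=\lambda4^sP_0(s),\qquad P_2(s)=\lambda4^{-s}P_0(s).
\]
Let $z=(1,2\lambda,\lambda/2)$ and $Q_j=(\eta z_j,1-\eta z_j)$, with $\eta$ small
in terms of $\varepsilon$. In this proof $C$ does not depend on $\eta$.

For $|t|\le\max\{1,2/\kappa\}$ we have $|\Lambda_Q|\le C\eta|t|\le\kappa|t|/2$.
This gives \eqref{eq:mgf} in that range, and the strict Kullback--Leibler
inequalities. The remaining parameters lie in the cones. The vector $z$ is the
geometric mean of the source ratio vectors at $s=0$ and $s=1$, so there
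\[
e^{\Lambda_Q}\le(\eta/\varepsilon)\,e^{\Lambda_P}+e^{C\eta|t|}<e^{\Lambda_P}.
\]
For each two states, the target's likelihood ratios lie strictly between the
source's extreme ones, which gives genericity.

We now quantify Liu's equality-face argument. Suppose $P^m\succeqB Q^n$ with $n$
odd. The target ratio vector $\lambda^n(2^n,2^{-n})$ must be an average of source
ratio vectors $\lambda^m(4^l,4^{-l})$, $l\in\mathbb Z$. The functional
$(r_1,r_2)\mapsto2^{-n}r_1+2^nr_2$ equals $2\lambda^n$ at the former and is at
least $\frac52\lambda^m$ at the latter. Hence
$m-n\ge\log(5/4)/\log(1/\lambda)$, which exceeds $k$ for small $\varepsilon$.
\end{proof}

\section{Scope}

The results assume finite signal spaces and full support. The constants are not
explicit, and we have not found the least $k$ in \eqref{eq:repair} for Liu's
pair. We do not know whether the term $\log\log n$ in
Theorem~\ref{thm:main}(iv) can always be removed. For exceptional pairs we prove
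only part (i).

\section*{References}
\begingroup
\small
\raggedright
\begin{itemize}
\item Bahadur and Rao (1960), ``On Deviations of the Sample Mean,'' \textit{Annals of Mathematical Statistics}.
\item Bakry and Ledoux (1996), ``L\'evy--Gromov's Isoperimetric Inequality for an Infinite Dimensional Diffusion Generator,'' \textit{Inventiones Mathematicae}.
\item Balsubramani (2026), ``All You Need Is Log,'' arXiv:2606.27349.
\item Blackwell (1953), ``Equivalent Comparisons of Experiments,'' \textit{Annals of Mathematical Statistics}.
\item Esseen (1966), ``On the Kolmogorov--Rogozin Inequality for the Concentration Function,'' \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}.
\item Farooq, Fritz, Haapasalo, and Tomamichel (2024), ``Matrix Majorization in Large Samples,'' \textit{IEEE Transactions on Information Theory}, arXiv:2301.07353.
\item Fritz (2021), ``Abstract Vergleichsstellens\"atze for Preordered Semifields and Semirings II,'' arXiv:2112.05949.
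\item Haapasalo (2026), ``Multivariate Majorization of Continuous Statistical Experiments,'' arXiv:2606.31296.
\item Hodges and Lehmann (1970), ``Deficiency,'' \textit{Annals of Mathematical Statistics}.
\item Hoffman (1952), ``On Approximate Solutions of Systems of Linear Inequalities,'' \textit{Journal of Research of the National Bureau of Standards}.
\item Jensen (2018), ``Asymptotic Majorization of Finite Probability Distributions,'' arXiv:1808.05157.
\item Kumagai and Hayashi (2013), ``Second-Order Asymptotics of Conversions of Distributions and Entangled States Based on Rayleigh-Normal Probability Distributions,'' arXiv:1306.4166.
\item Lipka-Bartosik, Chubb, Renes, Tomamichel, and Korzekwa (2023), ``Quantum Dichotomies and Coherent Thermodynamics beyond First-Order Asymptotics,'' arXiv:2303.05524.
\item Liu (2026), ``Blackwell Boundaries,'' arXiv:2609.35062.
\item Miller (1994), ``Expansions of the Real Field with Power Functions,'' \textit{Annals of Pure and Applied Logic}.
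\item Mu, Pomatto, Strack, and Tamuz (2021), ``From Blackwell Dominance in Large Samples to R\'enyi Divergences and Back Again,'' \textit{Econometrica}, arXiv:1906.02838.
\item Schwarz (1978), ``Estimating the Dimension of a Model,'' \textit{Annals of Statistics}.
\item Strassen (1965), ``The Existence of Probability Measures with Given Marginals,'' \textit{Annals of Mathematical Statistics}.
\item Vrana (2026), ``Asymptotic Completions of Preordered Semirings,'' arXiv:2609.31021.
\item Wilkie (1996), ``Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function,'' \textit{Journal of the American Mathematical Society}.
\end{itemize}
\endgroup

\end{document}
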